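\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,fullpage,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\smax}{smax}
\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}
\newcommand{\ub}{\mathbf u}\newcommand{\vb}{\mathbf v}\newcommand{\wb}{\mathbf w}
\newcommand{\gb}{\mathbf g}\newcommand{\hb}{\mathbf h}\newcommand{\cb}{\mathbf c}
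\newcommand{\eb}{\mathbf e}\newcommand{\pb}{\mathbf p}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{Complexity of Nonconvex Optimization from Gradient Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign gradient descent finds an $\varepsilon$-stationary point of an $L$-smooth
function on $\RR^d$ with initial gap $\Delta$ in $O(dL\Delta/\varepsilon^2)$
steps. This is $d$ times the bound for gradient descent, even though every sign
is correct. We show that the factor $d$ is not the price of discarding
magnitudes. A randomized method, SignFR, sees only coordinatewise gradient signs
and needs $O(d^{3/4}L\Delta/\varepsilon^2)$ queries on every smooth nonconvex
function. If the gradient is $L$-Lipschitz in the maximum norm, it needs
$O(\sqrt d\,L\Delta/\varepsilon^2)$ queries. We prove that the latter bound is
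optimal up to logarithmic factors, jointly in dimension and accuracy, among all
randomized sign-only algorithms in the regime $d\geq L\Delta/\varepsilon^2$. On
the same class, sign gradient descent needs $\Omega(dL\Delta/\varepsilon^2)$
steps for every deterministic stepsize schedule. The upper bounds come from a
descent inequality in which smoothness is charged only to coordinates that
change direction. The analysis tolerates estimation error and applies to
variance-reduced random reshuffling.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{align}
  \min_{\xb\in\RR^d}\quad f(\xb),
  \label{eq:problem}
\end{align}
where $f$ is $L$-smooth, possibly nonconvex, and satisfies
$f(\xb_0)-\inf f\leq\Delta$. The goal is an $\varepsilon$-stationary point, that
is, a point with $\norm{\nabla f(\xb)}_2\leq\varepsilon$. Gradient descent finds
one with $O(L\Delta/\varepsilon^2)$ gradients, which is optimal in high
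dimension \citep{carmon2020}.

Sign-based methods keep only the sign of each gradient coordinate
\citep{riedmiller1993,bernstein2018}. \citet{qin2023} analyze them under random
reshuffling through a one-step inequality with two error terms. The first is an
alignment deficit caused by wrong signs. They show that reshuffling does not
remove it and that variance reduction controls it. The second is the smoothness
term $dL\gamma^2/2$, paid for moving $d$ coordinates by a stepsize $\gamma$.
This term remains when all signs are correct, and it leads to the complexity
$O(dL\Delta/\varepsilon^2)$. For Euclidean stationarity, the resulting
guarantee is worse than that of gradient descent by the number of parameters,
which far outweighs the saving in bits per step.

There is an apparent reason for this loss. The gradient may be concentrated on
one coordinate, and its signs do not say which one. A method must then move all
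$d$ coordinates in order to move the useful one. We ask whether the loss is real:
\begin{center}
\emph{How many gradient-sign vectors are needed to find an
$\varepsilon$-stationary point?}
\end{center}
It turns out that moving a coordinate can be made free in expectation, and that
only changing its direction has a cost. This reduces the dimension dependence by
a polynomial factor. Let $L_\infty$ denote a Lipschitz constant of $\nabla f$ in
the maximum norm. One can always take $L\leq L_\infty\leq\sqrt d\,L$.

\textbf{Our main contributions} are the following.
\begin{itemize}[leftmargin=*]
\item We introduce SignFR, which takes signed steps of exponentially distributed
length, and freezes and retracts each coordinate whose sign changes. It needs
$O(\sqrt{dLL_\infty}\,\Delta/\varepsilon^2)$ sign queries. This is
$O(d^{3/4}L\Delta/\varepsilon^2)$ under smoothness alone, and
$O(\sqrt d\,L\Delta/\varepsilon^2)$ when $L_\infty=L$. To our knowledge, no
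bound sublinear in $d$ was known for nonconvex optimization from signs.
\item We prove that every randomized algorithm needs
$\widetilde\Omega(\sqrt d\,L\Delta/\varepsilon^2)$ sign queries when
$\mathrm{polylog}(d)\leq L\Delta/\varepsilon^2\leq d$, already for
$L_\infty=L$. Queries may be adaptive and unbounded. On this class the price of
discarding magnitudes is therefore $\widetilde\Theta(\sqrt d)$, while sign
gradient descent pays $\Theta(d)$. For the larger class of all $L$-smooth
functions, the optimal exponent of $d$ lies in $[1/2,3/4]$. We do not determine it.
\item For a sum of $n$ smooth components, we run SignFR on reshuffled batches of
the estimator of \citet{qin2023}. Under their assumptions, this reduces the
number of epochs for Euclidean stationarity from $O(dL\Delta/\varepsilon^2)$ to
$O((\sqrt d+dn^{-2/7})L\Delta/\varepsilon^2)$.
\end{itemize}

\paragraph{Notation}
We write $[k]=\{1,\ldots,k\}$ and $a_+=\max\{a,0\}$. The $j$-th coordinate of
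$\xb$ is $x_j$ or $[\xb]_j$, and $\supp\xb$ is the set of its nonzero
coordinates. Signs are coordinatewise, with $\sign(0)=0$. The all-ones vector is
$\mathbf 1$, and $\mathrm{Exp}(1)$ is the exponential law with mean one. The
symbols $O,\Omega,\Theta$ hide universal constants, and a tilde also hides
powers of $\log d$.

\section{Related Work}
Three lines of work bear on our results.

\paragraph{Sign-based SGD}
The basic nonconvex analysis is due to \citet{bernstein2018}, and
\citet{balles2020} study its geometry. Later work controls the bias of
stochastic signs through success probabilities \citep{safaryan2021}, error
feedback \citep{karimireddy2019}, or variance reduction
\citep{chzhen2023,qin2023,jiang2024,jiang2026}. \citet{tao2026} compare signSGD
with SGD through lower bounds for $\ell_1$-stationarity. With exact signs and
Euclidean smoothness, the standard analysis gives
$\norm{\nabla f}_2\leq\norm{\nabla f}_1\leq\varepsilon$ after
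$O(dL\Delta/\varepsilon^2)$ steps. Methods that rescale, dither or accumulate
the gradient before compressing it use its magnitudes, and fall outside the
model studied here.

\paragraph{Optimization from signs alone}
Rprop \citep{riedmiller1993} uses only signs and undoes the last update of a
coordinate whose sign has changed. \citet{leplat2025} study a rule that freezes
such a coordinate, and prove a safeguarded linear rate under a
Polyak--\L ojasiewicz condition. SignFR borrows both ideas. \citet{ramdas2013}
minimize uniformly convex functions by coordinate line searches based on signs.
\citet{anikin2026} study box splitting with sign-vector queries and prove a
bisection-type lower bound for deterministic algorithms.

\paragraph{Random stepsizes and lower bounds}
Randomizing a step so that a gradient measures the expected change in function
value is due to \citet{cutkosky2023}, and the exponential version that we use is
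from \citet{zhang2024}. Our retraction has the form of an optimistic correction
\citep{rakhlin2013}. The lower bound reveals hidden stages one at a time, in the
tradition of \citet{nemirovski1994} and \citet{carmon2020}. It uses the
quadratic smoothing of the maximum \citep{nesterov2005,martins2016} and a lemma
on exponential shifts from graph clustering \citep{miller2015}.

\section{What Can and Cannot Be Guaranteed from Signs}
A \emph{sign query} at $\xb$ returns $\sign(\nabla f(\xb))\in\{-1,0,1\}^d$. A
\emph{sign algorithm} knows $d$ and the problem constants. It chooses each
query, and its output, as an arbitrary measurable function of the previous
answers and a random seed. This section gives an algorithm, its guarantee, and
two lower bounds.

\subsection{The SignFR Algorithm}
Algorithm~\ref{alg:signfr} runs in epochs of $m$ inner steps. An epoch starts in
the usual sign-descent direction. When the sign of a coordinate changes, that
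coordinate is moved back by $\gamma$ and stays fixed for the rest of the epoch.
At a query point $\yb_t^i$ the algorithm receives $\sign(\vb_t^i)$, where
$\vb_t^i$ is an estimate of $\nabla f(\yb_t^i)$. For sign queries the estimate
is exact.

\begin{algorithm}[h]
\caption{Sign descent with freezing and retraction (SignFR)}\label{alg:signfr}
\begin{algorithmic}
\Require Stepsize $\gamma>0$, epoch length $m$, number of epochs $T$, initialization $\xb_0$.
\For{$t=0,\ldots,T-1$}
\State Set $\xb_t^0=\yb_t^0=\xb_t$, query $\yb_t^0$, and set $\ub_t^0=-\sign(\vb_t^0)$.
\For{$i=1,\ldots,m$}
\State Draw $\xi_t^i\sim\mathrm{Exp}(1)$ independently of the past, and query
 $\yb_t^i=\xb_t^{i-1}+\gamma\xi_t^i\ub_t^{i-1}$.
\State Set $[\ub_t^i]_j=[\ub_t^{i-1}]_j$ if $\sign([\vb_t^i]_j)=-[\ub_t^{i-1}]_j$,
 and $[\ub_t^i]_j=0$ otherwise.
\State $\xb_t^i=\yb_t^i+\gamma(\ub_t^i-\ub_t^{i-1})$.
\EndFor
\State $\xb_{t+1}=\xb_t^m$.
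\EndFor
\State Output $\widehat\xb$ drawn uniformly from $\xb_0,\ldots,\xb_{T-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{A sublinear dimension dependence under smoothness}
\begin{assumption}\label{ass:gap}
The initial gap satisfies $f(\xb_0)-\inf f\leq\Delta$, where $\Delta>0$.
\end{assumption}
\begin{assumption}\label{ass:smooth}
For constants $0<L\leq L_\infty\leq\sqrt d\,L$ and all $\xb,\yb\in\RR^d$,
\begin{align*}
 \norm{\nabla f(\xb)-\nabla f(\yb)}_2\leq L\norm{\xb-\yb}_2,
 \qquad
 \norm{\nabla f(\xb)-\nabla f(\yb)}_\infty\leq L_\infty\norm{\xb-\yb}_\infty.
\end{align*}
\end{assumption}
The first inequality implies the second with $L_\infty=\sqrt d\,L$, so
Assumption~\ref{ass:smooth} covers every $L$-smooth function. The second
inequality bounds the absolute row sums of the Hessian. It implies the first
with $L=L_\infty$, because the spectral norm of a symmetric matrix is at most
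its largest absolute row sum. If each variable interacts with at most $s$
variables, one may take $L_\infty=\sqrt s\,L$.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:gap} and~\ref{ass:smooth} hold, and suppose that
$\EE\norm{\vb_t^i-\nabla f(\yb_t^i)}_2^2\leq\delta^2$ for all $t,i$. For every
$\gamma,m,T$, the output of Algorithm~\ref{alg:signfr} satisfies
\begin{align}
 \EE\norm{\nabla f(\widehat\xb)}_2
 \leq\frac{4\Delta}{Tm\gamma}
 +\gamma\left(\frac{3mL_\infty}{4}+\frac{3dL}{m}\right)
 +\bigl(4\sqrt d+\sqrt{m+1}\bigr)\delta.
 \label{eq:upper}
\end{align}
\end{theorem}
The usual term $dL\gamma$ is divided by $m$. The reason is
Lemma~\ref{lem:descent}, which gives
\begin{align}
 \EE\bigl[f(\xb_t^i)-f(\xb_t^{i-1})\bigr]
 \leq\gamma\,\EE\langle\nabla f(\yb_t^i),\ub_t^i\rangle
 +\frac{L\gamma^2}{2}\,\EE\norm{\ub_t^i-\ub_t^{i-1}}_2^2.
 \label{eq:one-step}
\end{align}
Each coordinate freezes at most once, so a whole epoch pays the smoothness cost
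of a single signed step.

\begin{corollary}[Optimized parameters]\label{cor:upper}
Let Assumptions~\ref{ass:gap} and~\ref{ass:smooth} hold and let
$\varepsilon^2\leq L\Delta$. With exact signs and
\begin{align*}
 m=\left\lceil\sqrt{dL/L_\infty}\right\rceil,\qquad
 T=\left\lceil64L_\infty\Delta/\varepsilon^2\right\rceil,\qquad
 \gamma=\frac1m\sqrt{\frac{\Delta}{L_\infty T}},
\end{align*}
SignFR achieves $\EE\norm{\nabla f(\widehat\xb)}_2\leq\varepsilon$. Its number
of sign queries is at most
\begin{align}
 \frac{195\sqrt{dLL_\infty}\,\Delta}{\varepsilon^2}
 \leq\frac{195\,d^{3/4}L\Delta}{\varepsilon^2}.
 \label{eq:queries}
\end{align}
\end{corollary}
After its first query, an epoch only needs the indices of newly frozen
coordinates. With shared randomness, all answers can therefore be sent in
$O(d\log(2d)L_\infty\Delta/\varepsilon^2)$ bits. Sending every sign vector of
sign gradient descent takes order $d^2L\Delta/\varepsilon^2$ bits.

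\subsection{Why tuning sign gradient descent is not enough}
The factor $d$ for sign gradient descent is not an artifact of its analysis. A
function can rise between consecutive iterates while every observed sign reports
descent.

\begin{proposition}[Lower bound for sign gradient descent]\label{prop:signgd}
Let $R:=L\Delta/\varepsilon^2\geq29$ and $Q\leq dR/116$. For any deterministic
stepsizes $\gamma_0,\ldots,\gamma_{Q-1}>0$, there is an $f$ satisfying
Assumptions~\ref{ass:gap} and~\ref{ass:smooth} with $\xb_0=\mathbf 0$ and
$L_\infty=L$ on which the iteration
$\xb_{t+1}=\xb_t-\gamma_t\sign(\nabla f(\xb_t))$ has
$\norm{\nabla f(\xb_t)}_2>\varepsilon$ for all $0\leq t\leq Q$.
\end{proposition}

\subsection{A matching lower bound for every sign algorithm}
\begin{theorem}\label{thm:lower}
There are universal constants $C$ and $d_0$ with the following property. Let
$d\geq d_0$ and $R:=L\Delta/\varepsilon^2\geq(\log d)^C$. For every randomized
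sign algorithm that makes at most
\begin{align}
 \frac{\sqrt d\,\min\{R,d\}}{(\log d)^C}
 \label{eq:lower}
\end{align}
queries, there is an $f$ satisfying Assumptions~\ref{ass:gap}
and~\ref{ass:smooth} with $\xb_0=\mathbf 0$ and $L_\infty=L$ such that the
output has $\norm{\nabla f(\widehat\xb)}_2>\varepsilon$ with probability at
least $3/4$.
\end{theorem}
Corollary~\ref{cor:upper} at accuracy $\varepsilon/4$ and Markov's inequality
give the matching upper bound.

\begin{corollary}[Minimax complexity]\label{cor:minimax}
Let $d\geq d_0$ and $(\log d)^C\leq L\Delta/\varepsilon^2\leq d$. For functions
with gap at most $\Delta$ whose gradient is $L$-Lipschitz in the maximum norm,
the number of sign queries necessary and sufficient to find an
$\varepsilon$-stationary point with probability $3/4$ is
\begin{align*}
 \widetilde\Theta\!\left(\sqrt d\,\frac{L\Delta}{\varepsilon^2}\right).
\end{align*}
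\end{corollary}

The hard function is built from smoothed versions of
$\max_j(x_j-c_j)+\max_j(e_j-x_j)$ with random offsets. The second maximum puts a
large negative derivative on a few coordinates. They cannot be seen, because a
small drift makes the other derivatives negative too. The only way to tell them
apart is to push against them with the first maximum, and one query does this
for only $O(\sqrt d)$ new coordinates. Chaining $N$ such searches on disjoint
coordinates would give only $N\sqrt{d/N}$ queries. We let all stages reuse the
same coordinates, and record progress in short hidden keys.

\paragraph{Relation to prior analyses.}
The guarantees of \citet{bernstein2018} and \citet{qin2023} control
$\norm{\nabla f}_1$, and we do not improve them in that norm. Our results concern
the Euclidean criterion, for which the hard gradients are sparse.
Theorem~\ref{thm:lower} also differs from the impossibility result of
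\citet{qin2023}, which comes from biased component signs. Here every sign is
exact, so no improvement of the estimator can remove the loss.

\section{Variance Reduction under Random Reshu{f}{f}ling}
Let $f=\frac1n\sum_{r=1}^nf_r$. In epoch $t$, compute $\vb_t^0=\nabla f(\xb_t)$
and draw an independent uniform permutation of $[n]$. Let $B_t^1,\ldots,B_t^m$
be its first $m$ consecutive batches of size $b$, where $mb\leq n$. We give
SignFR the signs of
\begin{align}
 \vb_t^i=\nabla f(\xb_t)+\frac1b\sum_{r\in B_t^i}
 \bigl(\nabla f_r(\yb_t^i)-\nabla f_r(\xb_t)\bigr),
 \label{eq:estimator}
\end{align}
a batched form of the SignRVR estimator of \citet{qin2023}. An epoch costs at
most $3n$ component gradients.

\begin{theorem}\label{thm:rr}
Let Assumptions~\ref{ass:gap} and~\ref{ass:smooth} hold, and let every $f_r$ be
$L$-smooth. Set $m=\min\{d,\lfloor n^{1/7}\rfloor\}$,
$b=\lfloor n^{4/7}\rfloor$, $H=L_\infty+dLn^{-2/7}$ and
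$\gamma=m^{-1}\sqrt{\Delta/(HT)}$. Then SignFR with \eqref{eq:estimator} satisfies
\begin{align*}
 \EE\norm{\nabla f(\widehat\xb)}_2
 =O\!\left(\sqrt{\frac{H\Delta}{T}}\right)
 =O\!\left(\sqrt{\frac{(\sqrt d+dn^{-2/7})L\Delta}{T}}\right).
\end{align*}
\end{theorem}

\begin{remark}
SignRVR guarantees $O(\sqrt{dL\Delta/T})$ at the same cost per epoch, for every
component order. Theorem~\ref{thm:rr} uses the randomness of the order. It shows
that our gain survives estimation error, and we do not claim that its dependence
on $n$ is optimal. Recursive estimators with replacement have a better
dependence on $n$ \citep{jiang2024}.
\end{remark}

\section{Conclusions}
Gradient signs support faster nonconvex optimization than sign gradient descent
achieves. Random step lengths, freezing and retraction reduce the dimension
factor from $d$ to $d^{3/4}$ for all smooth functions. For gradients that are
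Lipschitz in the maximum norm the factor becomes $\sqrt d$, and in high
dimension no sign algorithm can improve it by more than logarithms.

Two questions remain. One is the optimal exponent, between $1/2$ and $3/4$, under
Euclidean smoothness alone. The other is the regime $L\Delta/\varepsilon^2>d$,
where our upper bounds hold but our construction has no room for further keys.

\newpage
\appendix
\section{Proofs of the Main Results}
We begin with two lemmas that do not refer to any algorithm. The first drives
the upper bounds. The second describes the building block of the lower bound.

\begin{lemma}[Descent with a switching cost]\label{lem:descent}
Let $f$ be $L$-smooth, let $\xb,\ub\in\RR^d$ and $\gamma>0$, and let
$\yb=\xb+\gamma\xi\ub$ with $\xi\sim\mathrm{Exp}(1)$. Let $\ub^+$ be any bounded
random vector, possibly dependent on $\xi$, and set
$\xb^+=\yb+\gamma(\ub^+-\ub)$. Then
\begin{align*}
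 \EE f(\xb^+)-f(\xb)\leq\gamma\,\EE\langle\nabla f(\yb),\ub^+\rangle
 +\frac{L\gamma^2}{2}\,\EE\norm{\ub^+-\ub}_2^2.
\end{align*}
\end{lemma}
\begin{proof}
The gradient grows at most linearly, so Fubini's theorem gives the identity of
\citet{zhang2024},
\begin{align*}
 \EE f(\yb)-f(\xb)
 =\gamma\int_0^\infty e^{-r}\langle\nabla f(\xb+\gamma r\ub),\ub\rangle\,dr
 =\gamma\,\EE\langle\nabla f(\yb),\ub\rangle.
\end{align*}
Smoothness gives
$f(\xb^+)-f(\yb)\leq\gamma\langle\nabla f(\yb),\ub^+-\ub\rangle
+\frac{L\gamma^2}{2}\norm{\ub^+-\ub}_2^2$. Take expectations and add.
\end{proof}

For a vector $\wb$ of any dimension, define
$\smax(\wb)=\max_{\pb}\{\langle\pb,\wb\rangle-\frac12\norm{\pb}_2^2\}$, where
$\pb$ ranges over the probability simplex.

\begin{lemma}[Smoothed maximum]\label{lem:smax}
Let $\tau(\wb)$ be the solution of $\sum_j(w_j-\tau)_+=1$, and let
$\pb=\nabla\smax(\wb)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
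\item $\max_jw_j-\frac12\leq\smax(\wb)\leq\max_jw_j$.
\item $p_j=(w_j-\tau(\wb))_+$. In particular, $p_j>0$ implies
$w_j>\max_lw_l-1$. The gradient is $2$-Lipschitz in the maximum norm.
\item Let $\wb_I$ be the restriction to a nonempty index set $I$. Then
$p_j\leq[\nabla\smax(\wb_I)]_j$ for $j\in I$, and
$\smax(\wb)-\smax(\wb_I)\geq\frac12\sum_{j\notin I}p_j^2$. This difference is
zero if $\supp\pb\subseteq I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. The gradient is the unique maximizer, and the optimality
conditions give its formula. The support condition follows from
$\max_lp_l\leq1$. The map $\tau$ is monotone and satisfies
$\tau(\wb+a\mathbf1)=\tau(\wb)+a$, so it is $1$-Lipschitz in the maximum norm.
This proves (b). For (c), deleting coordinates can only decrease $\tau$. The
bound on the difference follows from $1$-strong concavity in $\pb$. If
$\supp\pb\subseteq I$, then $\pb$ is feasible for the restricted problem.
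\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Fix an epoch, drop the subscript $t$, and write $\EE_t$ for expectation given the
history before its first query. Set $\gb=\nabla f(\xb^0)$ and
$\boldsymbol\zeta^i=\vb^i-\nabla f(\yb^i)$. Each coordinate freezes at most once,
so $\sum_{i=1}^m\norm{\ub^i-\ub^{i-1}}_2^2\leq d$. Applying
Lemma~\ref{lem:descent} conditionally at every inner step gives
\begin{align}
 \EE_tf(\xb^m)-f(\xb^0)
 \leq\gamma\sum_{i=1}^m\EE_t\langle\nabla f(\yb^i),\ub^i\rangle
 +\frac{dL\gamma^2}{2}.
 \label{eq:epoch}
\end{align}
Define $Z_j=\max_{0\leq i\leq m}|\zeta_j^i|$ and
$D_j^i=\max_{0\leq r\leq i}|\partial_jf(\yb^r)-g_j|$. We claim that
\begin{align}
 -u_j^i\,\partial_jf(\yb^i)\geq(|g_j|-Z_j-D_j^i)_+-|\zeta_j^i|.
 \label{eq:coordinate}
\end{align}
If $|g_j|>Z_j+D_j^i$, then $v_j^0,\ldots,v_j^i$ all have the sign of $g_j$. Hence
$u_j^i=-\sign(g_j)$ and the left side is at least $|g_j|-D_j^i$. Otherwise
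\eqref{eq:coordinate} follows from $-u_j^iv_j^i\geq0$.

Let $h_j=(|g_j|-\EE_tZ_j)_+$. Jensen's inequality, \eqref{eq:epoch} and
\eqref{eq:coordinate} yield
\begin{align}
 \EE_tf(\xb^m)-f(\xb^0)
 \leq-\sum_{j=1}^d\Gamma_j+\frac{dL\gamma^2}{2}
 +\gamma\sum_{i=1}^m\EE_t\norm{\boldsymbol\zeta^i}_1,
 \qquad
 \Gamma_j:=\gamma\sum_{i=1}^m(h_j-\EE_tD_j^i)_+.
 \label{eq:gain}
\end{align}
We bound $\Gamma_j$ separately for large and small $h_j$.

For $r\leq i$ we have
$\norm{\yb^r-\xb^0}_\infty\leq\gamma(1+\xi^1+\cdots+\xi^i)$, so
$\EE_tD_j^i\leq L_\infty\gamma(i+1)$. Suppose that
$a:=h_j/(L_\infty\gamma)\geq4$. Every $i\leq a/2$ has $a-i-1\geq a/4$, and
$\lfloor a/2\rfloor\geq a/3$. Therefore
\begin{align}
 \Gamma_j\geq\frac{\gamma h_j}{4}\min\left\{m,\frac a3\right\}
 =\frac{\min\{h_j^2,\nu h_j\}}{12L_\infty},
 \qquad\nu:=3m\gamma L_\infty.
 \label{eq:large}
\end{align}
Suppose instead that $h_j<4L_\infty\gamma$, and put $\ell_j=\EE_tD_j^1$. Keeping
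only the term $i=1$ and using $h_j^2\leq2(h_j-\ell_j)_+^2+2\ell_j^2$, we obtain
\begin{align}
 \Gamma_j\geq\gamma(h_j-\ell_j)_+
 \geq\frac{(h_j-\ell_j)_+^2}{4L_\infty}
 \geq\frac{h_j^2}{8L_\infty}-\frac{\ell_j^2}{4L_\infty}.
 \label{eq:small}
\end{align}
Euclidean smoothness gives
$(\sum_j\ell_j^2)^{1/2}\leq\EE_t\norm{\nabla f(\yb^1)-\gb}_2\leq L\gamma\sqrt d$.
Since $h_j\leq\norm{\hb}_2$ for every $j$, we also have
\begin{align*}
 \sum_j\min\{h_j^2,\nu h_j\}
 \geq\min\{\norm{\hb}_2^2,\nu\norm{\hb}_2\}
 \geq\nu\norm{\hb}_2-\frac{\nu^2}{4}.
\end{align*}
Summing \eqref{eq:large} and \eqref{eq:small} and using $L\leq L_\infty$ gives
\begin{align*}
 \sum_j\Gamma_j\geq\frac{m\gamma}{4}\norm{\hb}_2
 -\frac{3m^2\gamma^2L_\infty}{16}-\frac{dL\gamma^2}{4}.
\end{align*}
Finally, $\norm{\hb}_2\geq\norm{\gb}_2-\EE_t(\sum_jZ_j^2)^{1/2}$. The error
assumption gives $\EE\sum_jZ_j^2\leq(m+1)\delta^2$ and
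$\EE\norm{\boldsymbol\zeta^i}_1\leq\sqrt d\,\delta$. Taking total expectations in
\eqref{eq:gain} and rearranging,
\begin{align*}
 \EE\norm{\nabla f(\xb_t)}_2
 \leq\frac{4\,\EE[f(\xb_t)-f(\xb_{t+1})]}{m\gamma}
 +\frac{3m\gamma L_\infty}{4}+\frac{3dL\gamma}{m}
 +\bigl(4\sqrt d+\sqrt{m+1}\bigr)\delta.
\end{align*}
Averaging over $t$ proves \eqref{eq:upper}.

For Corollary~\ref{cor:upper}, we have $\delta=0$ and $dL/m^2\leq L_\infty$, so
\eqref{eq:upper} is at most $8\sqrt{L_\infty\Delta/T}\leq\varepsilon$. The number
of queries is $(m+1)T$, where $m+1\leq3\sqrt{dL/L_\infty}$ and
$T\leq65L_\infty\Delta/\varepsilon^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:signgd}}
\begin{proof}
Let $\lambda=29\varepsilon/L$, $\eta_t=\gamma_t/\lambda$ and
$r_t=\sum_{i<t}\eta_i$. Define $s:\RR\to\RR$ by $s(0)=0$ and
\begin{align*}
 s'(r)=\begin{cases}
 1-2\cos\bigl(2\pi(r-r_t)/\eta_t\bigr),
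 &r\in[r_t,r_{t+1}]\text{ for some }t<Q\text{ with }\eta_t\geq1/d,\\
 -1,&\text{otherwise.}
 \end{cases}
\end{align*}
Then $|s'|\leq3$, $s'$ is $4\pi d$-Lipschitz, and $s'(r_t)=-1$ for all $t$. Put
$\varphi(\xb)=-x_1+\frac1d\sum_js(x_j)$. Its gradient has $\ell_1$ norm at most
$4$ and is $4\pi$-Lipschitz in the maximum norm. From $r_t\mathbf1$ to
$r_{t+1}\mathbf1$, the value of $\varphi$ is unchanged if $\eta_t\geq1/d$, and
falls by $2\eta_t<2/d$ otherwise. Thus $\varphi(r_t\mathbf1)\geq-A$ for
$t\leq Q$, where $A=2Q/d$.

Let $\psi'(v)=\min\{1,(v+A+1)_+\}$ and
$f(\xb)=\varepsilon\lambda\,\psi(\varphi(\xb/\lambda))$. In the maximum norm,
$\nabla f$ is Lipschitz with constant $(16+4\pi)\varepsilon/\lambda\leq L$. The
gap is at most $\varepsilon\lambda(A+1/2)\leq\Delta$. At $\lambda r_t\mathbf1$,
all partial derivatives are negative and
$\partial_1f=-\varepsilon(1+1/d)$. By induction $\xb_t=\lambda r_t\mathbf1$,
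which proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Throughout this subsection $d$ is sufficiently large. We construct a normalized
function $F$ with $N$ stages and rescale it at the end.

\paragraph{Construction.}
Let $\Lambda=\lceil5\log_2d\rceil$, $\beta=2(\Lambda+2)$,
$1\leq N\leq d/(2\Lambda)$ and $k=d-N\Lambda\geq d/2$. Write a point as
$(\xb,\zb)$, with $\xb\in\RR^k$ and $\zb=(\zb_1,\ldots,\zb_N)$,
$\zb_t\in\RR^\Lambda$. The \emph{data of stage $t\in[N]$} consist of
\begin{itemize}[leftmargin=*]
\item a uniformly random key $\boldsymbol\kappa_t\in\{\pm1\}^\Lambda$;
\item offsets $\cb_t\in\RR^k$ with $\mathrm{Exp}(1)$ entries;
\item offsets $\eb_t\in\RR^k$ with entries distributed as $\beta\cdot\mathrm{Exp}(1)$.
\end{itemize}
All entries are independent. Let
$J_t=\{j:[\eb_t]_j\geq\max_l[\eb_t]_l-\Lambda-2\}$. Let $\mathcal E$ be the event
that, for all $t$,
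\begin{align*}
 \norm{\cb_t}_\infty\leq\Lambda,\qquad
 \norm{\eb_t}_\infty\leq\beta\Lambda,\qquad J_t\neq[k].
\end{align*}
With $\cb_0=\eb_0=\mathbf0$, define for $0\leq t\leq N$
\begin{align*}
 U_t(\xb)=\smax(\xb-\cb_t),\qquad V_t(\xb)=\smax(\eb_t-\xb).
\end{align*}
On $\mathcal E$ we have $|U_t-U_0|\leq\Lambda$ and $|V_t-V_0|\leq\beta\Lambda$ on
all of $\RR^k$. These uniform bounds allow the stages to share the variable $\xb$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$. For $t\geq1$, let $U_t^-$ be $U_t$ with the coordinates in
$J_t$ omitted (set $U_t^-=U_t$ if $J_t=[k]$), and put
\begin{align*}
 S_t(\xb)&=\log\sum_j\exp([\eb_t-\xb]_j)-V_t(\xb),\\
 G_t(\xb)&=\theta\bigl(S_t(\xb)-\log\Lambda-1\bigr)
 +\theta\bigl(8(21\Lambda)^2(U_t(\xb)-U_t^-(\xb))\bigr).
\end{align*}
The gate $G_t$ will be positive wherever $U_t+V_t$ is nearly stationary.

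Let $\wb_t$ be the entrywise product of $\boldsymbol\kappa_t$ and $\zb_t$, and let
$\wb=(\wb_1,\ldots,\wb_N)$. Progress on the keys is measured by
\begin{align*}
 y_t=-\smax(-\wb_t),\qquad Y_t=-\smax(-\wb_1,\ldots,-\wb_{t-1}).
\end{align*}
Each lies between the minimum of its entries and that minimum plus $1/2$. Define
\begin{align*}
 a_t=\theta(Y_t-10)\,\theta(6-y_t),\qquad b_t=\theta(Y_t-12)\,\theta(4-y_t),
\end{align*}
where the first factors are $1$ for $t=1$. These switches have three properties.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item At most one $a_t$ is positive, since $y_t<6$ implies $Y_s<10$ for all $s>t$.
\item If $b_t>0$, then $a_t=1$.
\item If $a_t=0$, then $b_t$ and all first derivatives of $a_t$ and $b_t$ vanish.
\end{enumerate}
Define scalar functions by $\sigma(0)=0$, $\rho(3)=0$ and
\begin{align*}
 \sigma'(y)=\theta(y-1)\theta(30-y),\qquad
 \rho'(y)=-\theta(y+33)\theta(3-y),\qquad
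 \omega(z)=\tfrac12(|z|-31)_+^2.
\end{align*}
Thus $\sigma'=1$ on $[2,29]$, $\sigma'=0$ outside $(1,30)$, $\rho'=-1$ on
$[-32,2]$, and $0\leq\rho\leq36$. The hard function is
\begin{align}
 F(\xb,\zb)&=U_0+V_0-\frac1k\sum_j\arctan x_j+\sum_i\omega(z_i)
 +\sum_{t=1}^N\bigl(\Psi_t-K\sigma(y_t)\bigr),\label{eq:F}\\
 \Psi_t&=a_t(U_t-U_0)+b_t\bigl(V_t-V_0+G_t\,\rho(y_t)\bigr).\notag
\end{align}
Here $K=2C_0\Lambda^2$ for a universal constant $C_0$ chosen below. Write
$F_{\leq t}$ for \eqref{eq:F} with the last sum stopped at $t$. It depends only on
the data of stages $1,\ldots,t$.

\begin{lemma}[Smoothness and gap]\label{lem:regular}
On $\mathcal E$, the gradients of $F$ and of each $G_t$ are
$\Lambda^{O(1)}$-Lipschitz in the maximum norm, and
$F(\mathbf0)-\inf F=O(N\Lambda^2)$.
\end{lemma}
\begin{proof}
Call a function \emph{tame} if its gradient has $\ell_1$ norm at most
$\Lambda^{O(1)}$ and is $\Lambda^{O(1)}$-Lipschitz in the maximum norm. The
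smoothed maximum and log-sum-exp are tame. By the chain rule, a function of
$O(1)$ tame functions is tame if its first two derivatives are at most
$\Lambda^{O(1)}$ on a box containing their range. Hence $G_t$ and $\sigma(y_t)$
are tame. So is $\Psi_t$, because $U_t-U_0$, $V_t-V_0$ and $G_t\rho(y_t)$ are
$O(\Lambda^2)$.

The sum over stages does not introduce a factor $N$. The terms $\sigma(y_t)$ act
on disjoint blocks. By (S1) and (S3), at most two of the $\nabla\Psi_t$ are
nonzero at a given pair of points. The remaining terms of $F$ have
$O(1)$-Lipschitz gradients.

For the gap, $U_0+V_0\geq-1$ everywhere, $(U_0+V_0)(\mathbf0)\leq0$, and
$\omega\geq\omega(0)=0$. The arctangent term is bounded,
$|\sum_t\Psi_t|=O(\Lambda^2)$, and $0\leq K\sigma\leq29K$.
\end{proof}

\begin{lemma}[Derivatives along the keys]\label{lem:keys}
On $\mathcal E$, let $i$ be a coordinate of block $s$ and let
$r_i=\partial y_s/\partial w_i\geq0$. Then
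\begin{align*}
 \frac{\partial F}{\partial w_i}=\omega'(w_i)-\lambda_ir_i,
 \qquad\text{where}\qquad
 \frac K2\sigma'(y_s)\leq\lambda_i-b_sG_s|\rho'(y_s)|\leq\frac{3K}2\sigma'(y_s).
\end{align*}
Moreover, $\omega'(w_i)\leq0$ whenever $\lambda_ir_i>0$.
\end{lemma}
\begin{proof}
Differentiating $\omega$, $\sigma$ and $\rho$ gives
$\omega'(w_i)-(K\sigma'(y_s)+b_sG_s|\rho'(y_s)|)r_i$. The other terms come from
differentiating the switches. By (S1) and (S3), at most one stage $t$
contributes, and it has $t\geq s$.

If $t=s$, the contribution is $O(\Lambda^2)r_i$, and it vanishes unless
$3<y_s<6$. If $t>s$, it is $O(\Lambda^2)\,\partial Y_t/\partial w_i$, which is
$O(\Lambda^2)r_i$ by Lemma~\ref{lem:smax}(c). It vanishes unless $10<Y_t<13$ and
$w_i<Y_t+1$, and then $9<Y_t-\frac12\leq y_s\leq w_i+\frac12<15$. In both cases
$\sigma'(y_s)=1$ wherever the contribution is nonzero. Its absolute value is thus
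at most $C_0\Lambda^2\sigma'(y_s)r_i$ for a universal $C_0$, which we use in the
definition of $K$.

If $\lambda_ir_i>0$, then $y_s<30$ and $w_i<y_s+1<31$. Hence $\omega'(w_i)\leq0$.
\end{proof}

Say that a point \emph{hits key $t$} if $\sign(\zb_t)=\boldsymbol\kappa_t$. If it
does not, then $y_t\leq1/2$.

\begin{lemma}[Large gradient]\label{lem:gradient}
On $\mathcal E$, every point that does not hit key $N$ has
$\norm{\nabla F}_2\geq\Lambda^{-O(1)}$.
\end{lemma}
\begin{proof}
Let $t$ be the first index with $y_t<29$. The weights $r_i$ of block $t$ sum to
one, so one of them is at least $1/\Lambda$. If $y_t\geq2$, then
Lemma~\ref{lem:keys} gives $\norm{\nabla F}_2\geq K/(2\Lambda)$. If $y_t<-32$,
then some $w_i<-32$, and $\partial F/\partial w_i\leq\omega'(w_i)\leq-1$.

Suppose that $-32\leq y_t<2$. If $t>1$ then $Y_t>28$, so in every case
$a_t=b_t=1$. Lemma~\ref{lem:keys} gives
$\norm{\nabla F}_2\geq G_t(\xb)/\Lambda$. Let $B=\Lambda^{O(1)}\geq1$ be a
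Euclidean Lipschitz constant of $\nabla G_t$, and put
$g_0=(36\cdot84\Lambda)^{-2}/(2B)$. We are done if $G_t(\xb)\geq g_0$, so assume
$G_t(\xb)<g_0$. A nonnegative $B$-smooth function satisfies
$\norm{\nabla G_t}_2^2\leq2BG_t$, and hence
\begin{align}
 \norm{\rho(y_t)\nabla G_t(\xb)}_2\leq\frac1{84\Lambda}.
 \label{eq:gate-small}
\end{align}

Let $\pb=-\nabla V_t(\xb)$ and $\pb'=\nabla U_t(\xb)$, both probability vectors.
We first show that, for every $\xb$,
\begin{align}
 \supp\pb\cap\supp\pb'\subseteq J_t.
 \label{eq:intersection}
\end{align}
Indeed, for $j$ in both supports and any $l$, Lemma~\ref{lem:smax}(b) gives
$[\xb-\cb_t]_j>[\xb-\cb_t]_l-1$ and $[\eb_t-\xb]_j>[\eb_t-\xb]_l-1$. Adding them
yields $[\eb_t]_j>[\eb_t]_l-\Lambda-2$.

Since $G_t(\xb)<1$, both arguments of $\theta$ in $G_t$ are below one.
Lemma~\ref{lem:smax} gives $S_t\geq\log|\supp\pb|-1$, so
$|\supp\pb|\leq e^3\Lambda\leq21\Lambda$. Thus $p_j\geq1/(21\Lambda)$ for some
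$j$. If $j\notin J_t$, then $p'_j=0$ by \eqref{eq:intersection}. If $j\in J_t$,
then Lemma~\ref{lem:smax}(c) gives
$p'_j\leq\sqrt{2(U_t-U_t^-)}\leq1/(42\Lambda)$. Together with
\eqref{eq:gate-small},
\begin{align*}
 \frac{\partial F}{\partial x_j}
 =p'_j-p_j-\frac1{k(1+x_j^2)}+\rho(y_t)\,\partial_jG_t(\xb)
 \leq-\frac1{84\Lambda}.
\end{align*}
This completes the last case.
\end{proof}

Call $\xb$ \emph{quiet for stage $t$} if $\supp\nabla U_t(\xb)$ is disjoint from
$J_t$, and at most $\Lambda$ entries of $\eb_t-\xb$ are within $\Lambda$ of the
largest entry.

\begin{lemma}[What a query reveals]\label{lem:simulate}
There are maps $\mathcal S_t$ such that the following holds on $\mathcal E$ at
every point $(\xb,\zb)$ that hits none of the keys $t,\ldots,N$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\nabla F=\nabla F_{\leq t}$.
\item If $\xb$ is quiet for stage $t$, then $\sign(\nabla F)$ is the value of
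$\mathcal S_t$ on the point, the data of stages $1,\ldots,t-1$, and
$\nabla U_t(\xb)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\geq t$ we have $y_s\leq1/2$, so $\sigma'(y_s)=0$. For $s>t$ we have
$Y_s\leq1$, so $a_s=0$. This proves (a).

For (b), the values $a_t=\theta(Y_t-10)$ and $b_t=\theta(Y_t-12)$ are determined
by the point and the earlier keys. If $a_t=0$, then
$\nabla F=\nabla F_{\leq t-1}$. Suppose that $a_t>0$, so the switches of all other
stages vanish. Quietness gives $U_t=U_t^-$ at $\xb$, and
\begin{align*}
 S_t(\xb)\leq\log(\Lambda+ke^{-\Lambda})+\tfrac12\leq\log\Lambda+1.
\end{align*}
Hence $G_t(\xb)=0$. Since $G_t\geq0$, also $\nabla G_t(\xb)=\mathbf0$. Therefore
\begin{align*}
 \frac{\partial F}{\partial x_j}=A_j+b_t\,\partial_jV_t,\qquad
 A_j:=(1-a_t)\partial_jU_0+a_t\,\partial_jU_t+(1-b_t)\partial_jV_0
 -\frac1{k(1+x_j^2)}.
\end{align*}
The quantity $A_j$ is determined by the inputs of $\mathcal S_t$. Suppose that
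$b_t\,\partial_jV_t\neq0$. Then this term is negative, $a_t=1$ by (S2), and
$\partial_jU_t=0$ by quietness and \eqref{eq:intersection}. Hence $A_j<0$ as
well. In all cases, $\partial F/\partial x_j$ has the sign of $A_j$.

For the key coordinates, $b_sG_s=0$ for every $s$. By Lemma~\ref{lem:keys},
$\partial F/\partial z_i=\omega'(z_i)$ in blocks $s\geq t$. In a block $s<t$, the
sign of $\partial F/\partial w_i$ is $-1$ if $\sigma'(y_s)r_i>0$, and is
$\sign(\omega'(w_i))$ otherwise. This depends only on the point and key $s$.
These formulas define $\mathcal S_t$, and we use them off $\mathcal E$ as well.
\end{proof}

The next lemma shows that queries stay quiet for a long time. Part (a) is a form
of the exponential-shift lemma of \citet{miller2015}.

\begin{lemma}[Exponential offsets]\label{lem:offsets}
Fix a stage $t$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For fixed $\xb$, $r>0$ and an integer $s\geq1$, the probability that more
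than $s$ entries of $\eb_t-\xb$ are within $r$ of the largest is at most
$(r/\beta)^s$. In particular, $\PP(|J_t|>s)\leq2^{-s}$, and
$\PP(j\in J_t)\leq2/k$ for every $j$.
\item Let each of $\xb^1,\ldots,\xb^q$ be a function of the values of
$\nabla U_t$ at the preceding points. Then
$\EE\bigl|\bigcup_{i\leq q}\supp\nabla U_t(\xb^i)\bigr|\leq5q\sqrt k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $s<k$. Condition on the value $v$ of the $(s+1)$-st largest
entry and on the set of the $s$ larger entries. These entries are independent,
each conditioned to exceed $v$. By memorylessness, each excess over $v$
stochastically dominates $\beta\cdot\mathrm{Exp}(1)$. All $s$ excesses are
therefore at most $r$ with probability at most $(r/\beta)^s$. Taking
$\xb=\mathbf0$ and $r=\beta/2$ gives $\PP(|J_t|>s)\leq2^{-s}$, so
$\EE|J_t|\leq2$. Symmetry gives the last claim.

(b) After each query $\xb$, reveal the support of $\nabla U_t(\xb)$ and the
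offsets on it. They determine $\tau=\tau(\xb-\cb_t)$ and the gradient. The only
information on an offset outside the support is $[\cb_t]_j\geq x_j-\tau$. Given
everything revealed, the unrevealed offsets are thus independent, and each is a
known constant plus an $\mathrm{Exp}(1)$ variable.

At the next query, let $W_1>W_2>\cdots$ be the sorted unrevealed entries of
$\xb-\cb_t$, and put $E_i=W_i-W_{i+1}$. Given the first $i$ values and their
indices, the remaining entries are independent, and each is a constant minus an
$\mathrm{Exp}(1)$ variable. Each has density at most $1$, so $E_i$ has conditional
density at most $k$. The joint density of $(E_1,\ldots,E_r)$ is then at most
$k^r$. If more than $r$ new coordinates are revealed, then $W_{r+1}>\tau$, and
\begin{align*}
 1\geq\sum_{i=1}^r(W_i-\tau)\geq\sum_{i=1}^r(W_i-W_{r+1})=\sum_{i=1}^riE_i.
\end{align*}
The region of nonnegative gaps satisfying this constraint has volume
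$(r!)^{-2}$. For $r=\lceil4\sqrt k\rceil$, its probability is at most
$k^r/(r!)^2\leq(e^2k/r^2)^r\leq2^{-r}$. Each query therefore reveals at most
$r+k2^{-r}\leq5\sqrt k$ new coordinates in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\lfloor\sqrt k/100\rfloor$, and consider an algorithm with $Q$ queries,
where $Q+1\leq Nq/2$. Treat its output as query $Q+1$, and let it repeat that
query afterwards.

Define an \emph{ideal run} with phases $t=1,\ldots,N$. In phase $t$, if a query is
not quiet for stage $t$ or is the $q$-th query of the phase, answer it with
$\sign(\nabla F_{\leq t})$ and end the phase. Otherwise answer it with
$\mathcal S_t$. We bound three events for this run, without conditioning on
$\mathcal E$.

First, exponential tails and Lemma~\ref{lem:offsets}(a) give
$\PP(\mathcal E^c)\leq2Nke^{-\Lambda}+N2^{-(k-1)}=o(1)$.

Second, the query points of phases $1,\ldots,t$ are independent of
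$\boldsymbol\kappa_t$, because this key is first used in the last answer of phase
$t$. The probability that, for some $t$, one of them hits key $t$ is at most
$N^2q2^{-\Lambda}=o(1)$.

Third, call a phase \emph{short} if it has fewer than $q$ queries. Condition on
the seed and on the data of stages $1,\ldots,t-1$, which fix the history before
phase $t$. Consider the next $q$ queries that the algorithm would make if all were
answered by $\mathcal S_t$. They satisfy the hypothesis of
Lemma~\ref{lem:offsets}(b). Together with $\cb_t$, they are independent of
$\eb_t$. Phase $t$ is short only if one of them is not quiet. By
Lemma~\ref{lem:offsets}, this has probability at most
\begin{align*}
 5q\sqrt k\cdot\frac2k+q2^{-\Lambda}\leq\frac19.
\end{align*}
By Markov's inequality, more than $N/2$ phases are short with probability at most
$2/9$.

With probability at least $7/9-o(1)\geq3/4$, none of these three events occurs.
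Then the ideal run has at least $Nq/2\geq Q+1$ queries. By
Lemma~\ref{lem:simulate} and induction, it coincides with the true run on $F$. The
output therefore does not hit key $N$. Averaging over the data, some fixed
instance in $\mathcal E$ has this property with probability at least $3/4$ over
the seed.

It remains to rescale. By Lemmas~\ref{lem:regular} and~\ref{lem:gradient}, there
is $P=\Lambda^{O(1)}\geq2\Lambda$ such that, on $\mathcal E$, the gradient of $F$
is $P$-Lipschitz in the maximum norm, the gap is at most $NP$, and
$\norm{\nabla F}_2>1/P$ unless key $N$ is hit. Set
\begin{align*}
 N=\left\lfloor\frac{\min\{R,d\}}{P^4}\right\rfloor,\qquad
 \lambda=\frac{\varepsilon P^2}{L},\qquad
 f(\cdot)=\frac{L\lambda^2}{P}\,F(\cdot/\lambda).
\end{align*}
For large enough $C$ we have $1\leq N\leq d/(2\Lambda)$. The gradient of $f$ is
$L$-Lipschitz in the maximum norm, and hence in the Euclidean norm. Its gap is at
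most $L\lambda^2N\leq\Delta$. Unless key $N$ is hit,
$\norm{\nabla f}_2>L\lambda/P^2=\varepsilon$. Rescaling preserves signs. Finally,
$Nq/2-1$ is at least \eqref{eq:lower} when $C$ and $d_0$ are large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rr}}
\begin{proof}
Expose each permutation one batch at a time. Given the earlier batches and the
step lengths through $\xi_t^i$, the point $\yb_t^i$ is fixed, and $B_t^i$ is a
uniform subset of the unused indices. Each vector
$\nabla f_r(\yb_t^i)-\nabla f_r(\xb_t)$ has norm at most
$M:=L\norm{\yb_t^i-\xb_t}_2$. At most a fraction $mb/n$ of the indices have been
used, so the mean of these vectors over the unused indices is within $2Mmb/n$ of
their overall mean. The batch mean has conditional variance at most $M^2/b$.
Moreover,
\begin{align*}
 \EE M^2\leq dL^2\gamma^2\,\EE(1+\xi_t^1+\cdots+\xi_t^m)^2
 =dL^2\gamma^2\bigl(m+(m+1)^2\bigr)\leq5dL^2m^2\gamma^2.
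\end{align*}
Theorem~\ref{thm:upper} therefore applies with
\begin{align*}
 \delta=\sqrt{5d}\,Lm\gamma\left(\frac1{\sqrt b}+\frac{2mb}{n}\right)
 =O\bigl(\sqrt d\,Lm\gamma\,n^{-2/7}\bigr).
\end{align*}
Since $m\leq d$, the last term of \eqref{eq:upper} is $O(dLm\gamma n^{-2/7})$.
Also $dL/m^2\leq L/d+4dLn^{-2/7}\leq4H$. Hence
\begin{align*}
 \EE\norm{\nabla f(\widehat\xb)}_2\leq\frac{4\Delta}{Tm\gamma}+O(Hm\gamma).
\end{align*}
The stated stepsize gives the first bound, and $L_\infty\leq\sqrt d\,L$ gives the
second.
\end{proof}

\end{document}
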